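# A Robust Approximation Algorithm for $k$-Edge-Connected Spanning Subgraphs in the Interval Uncertainty Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the interval uncertainty model, a solution must be chosen while each cost is only known to lie in an interval. The solution is $(\alpha,\beta)$-robust if, in every scenario, it costs at most $\alpha$ times the optimum plus $\beta$ times the minimal regret. Such guarantees have been published for three NP-hard problems: TSP, Steiner Tree and Weighted $k$-Set Cover. We give a deterministic polynomial-time $(O(k),O(k))$-robust approximation algorithm for the undirected $k$-Edge-Connected Spanning Subgraph problem. Both factors become $O(k-k_0)$ when a $k_0$-edge-connected spanning subgraph, with $k_0<k$, is available at no cost. This gives absolute constants for 2-edge-connectivity, for Weighted Tree Augmentation, and for increasing the edge connectivity of any graph by one. The main ingredient is an exchange lemma that compares two $k$-edge-connected graphs along chains of minimum cuts.

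## 1 Introduction

A network is often planned long before the price of its links is known. Think of an operator who must connect $n$ sites by cable, so that the network survives the failure of any $k-1$ cables. For each possible cable $e$, a survey gives a lowest price $\ell_e$ and a highest price $u_e$. The actual prices form a *scenario* $w\in[\ell,u]$, which is revealed only after the design is fixed. With known prices, this is the $k$-Edge-Connected Spanning Subgraph problem ($k$-ECSS), which is NP-hard for $k\ge2$.

The *regret* of a design $S$ is $r_S=\max_{w\in[\ell,u]}(w(S)-\mathrm{opt}_w)$, where $\mathrm{opt}_w$ is the optimal cost in scenario $w$. The *minimal regret* is $\mathrm{MR}=\min_S r_S$. Following Ganesh, Maggs and Panigrahi [8], we call $S$ an *$(\alpha,\beta)$-robust approximation* if
$$w(S)\le\alpha\cdot\mathrm{opt}_w+\beta\cdot\mathrm{MR}\qquad\text{for all }w\in[\ell,u].$$

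An ordinary approximation algorithm does not provide this. A cable that every design needs contributes nothing to $\mathrm{MR}$, however wide its interval is. In a scenario where that cable is expensive, an approximation algorithm may buy many useless cables and still meet its guarantee.

Ganesh, Maggs and Panigrahi obtained robust approximations for TSP and Steiner Tree. They noted that their rounding theorem also applies to survivable network design, but they did not give the separation oracle that it requires there. Klasing, Mömke and Naquin [13] showed how to derive such an oracle from a local search with suitable exchange properties, and applied this to Weighted $k$-Set Cover. They identify the scarcity of suitable local searches as an obstacle to going further. To our knowledge, no robust approximation was known for $k$-ECSS for any $k\geq 2$.

**Our contributions.** Let $E_0$ be the set of edges with $u_e=0$, let $k_0$ be the edge connectivity of $(V,E_0)$, and let $\kappa=k-k_0$. We assume $\kappa\ge1$, since otherwise $E_0$ is a solution of cost zero. Note that $\kappa\le k$.

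(1) Our main result is a robust approximation for every value of $k$.

**Theorem 1.** *On undirected multigraphs with rational intervals $0\le\ell\le u$, the $k$-ECSS problem admits a deterministic $(4320\kappa+36,\ 1440\kappa+18)$-robust approximation algorithm. It runs in polynomial time even when $k$ is part of the input.*

(2) The theorem rests on a local search step whose guarantee ignores the edges shared by the two solutions being compared.

**Theorem 2.** *There is a polynomial-time algorithm* Improve *with the following property. Given costs $c\ge0$ that vanish on $E_0$ and a solution $S\supseteq E_0$, it returns a solution $S'\supseteq E_0$ with $c(S')\le c(S)$ such that every solution $T$ satisfies*
$$c(S\setminus T)\le180\kappa\cdot c(T\setminus S)+9|E|\cdot\big(c(S)-c(S')\big).$$

(3) We obtain constants that do not depend on $k$ for Weighted Connectivity Augmentation, which includes Weighted Tree Augmentation. We also obtain an $O(k)$-difference approximation for $k$-ECSS with polynomially bounded integer costs.

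We have not optimized the constants. Our results do not cover Steiner vertices or non-uniform requirements, and we do not know whether the dependence on $\kappa$ is necessary.

**Structure of the paper.** Section 2 contains the definitions. Section 3 derives Theorem 1 from Theorem 2. Section 4 describes the local search step and proves Theorem 2. Section 5 gives the applications.

**Related Work.** For a problem solvable in polynomial time, an optimal solution of the midpoint scenario is $(1,2)$-robust [10]. This covers $k=1$, where minimizing the regret is already NP-hard [2] and admits no approximation scheme unless P = NP (see [11]). For NP-hard problems, [8] gives a $(4.5,3.75)$-robust approximation for TSP and a $(2755,64)$-robust approximation for Steiner Tree. For Weighted $k$-Set Cover, [13] gives the factors $(O(H_k^4k^2),O(H_k^3k))$. The idea of building the oracle from a difference guarantee comes from [8]. Our exchange lemma plays the role of the minimal move covering property of [13].

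With known costs, $k$-ECSS has a 2-approximation [12, 9]. Traub and Zenklusen used local search to obtain $(1.5+\varepsilon)$-approximations for tree and connectivity augmentation [16, 17]. These results bound $c(S)$ in terms of $c(T)$, whereas we must bound $c(S\setminus T)$ in terms of $c(T\setminus S)$. Guarantees of the latter kind are also studied under the name of *certified algorithms* [14, 1].

We use several known tools on minimum cuts: the cactus representation [6], the order on edges given by a residual graph [15], the unrolling of a cactus into a ring [7, 17], and the view of augmentation as connectivity among crossing links [3]. The three-colouring of paths in a tree, and its use when the minimum cut is odd, go back to [4, 5].

## 2 The robust $k$-ECSS problem

Let $G=(V,E)$ be a $k$-edge-connected multigraph with $m$ edges. We identify an edge set with the spanning subgraph that it forms. A *cut* is a set $\varnothing\ne U\subsetneq V$. An edge *leaves* $U$ if exactly one of its endpoints is in $U$, and $d_F(U)$ is the number of edges of $F$ that leave $U$. If $d_F(U)=j$, then $U$ is a *$j$-cut* of $F$. A *solution* is a set $S\subseteq E$ with $d_S(U)\ge k$ for every cut $U$.

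The *cut LP* asks for $x\in[0,1]^E$ with total value at least $k$ on the edges leaving each cut.

**Theorem 3 (Jain [9]).** *For nonnegative costs, one can compute in polynomial time a solution whose cost is at most twice the optimum of the cut LP.*

For $x\in[0,1]^E$, write $p_e=(u_e-\ell_e)x_e$. For a solution $T$, the quantity $w^\top x-w(T)$ is largest when $w=\ell$ on $T$ and $w=u$ elsewhere. Hence
$$\max_{w\in[\ell,u]}\big(w^\top x-w(T)\big)=\ell^\top x+p(E\setminus T)-\ell(T).\tag{1}$$
The *robust LP* minimizes $r\geq 0$ subject to the cut LP and, for every solution $T$, the regret constraint
$$\ell^\top x+p(E\setminus T)\le\ell(T)+r.\tag{$R_T$}$$

**Definition 4 (Approximate Separation Oracle).** An *$(\alpha,\beta)$-ASO* is a polynomial-time algorithm that, given $(x,r)$, returns either a violated constraint of the robust LP or `Feasible`. In the second case, $x$ must satisfy the cut LP, and $w^\top x\le\alpha\cdot\mathrm{opt}_w+\beta r$ must hold for all $w\in[\ell,u]$.

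**Theorem 5 (Theorem 2.1 of [8], as stated in [13]).** *Suppose that the problem has a $\lambda$-approximation algorithm, that its LP has integrality gap at most $\delta$, and that the robust LP has an $(\alpha,\beta)$-ASO. Then the problem has a polynomial-time $(\lambda\delta\alpha,\ \lambda\delta\beta+\lambda)$-robust approximation algorithm.*

By Theorem 3, we can take $\lambda=\delta=2$.

## 3 An improvement step gives a robust approximation

In this section we assume Theorem 2 and set $\gamma=180\kappa$. The oracle runs a single local search and tests the regret constraint of every solution that it visits.

> **Algorithm 1.** ASO$(x,r)$
>
> 1. Check $r\ge0$ and the cut LP, and return any violated constraint.
> 2. Let $S_0\supseteq E_0$ be a 2-approximate solution for the costs $\ell$. Set $\Delta=\ell(S_0)+r$ and $S=S_0$.
> 3. Set $c_e=p_e$ for $e\in S_0$, and $c_e=2\ell_e$ for $e\notin S_0$.
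> 4. If $(R_S)$ is violated, return it.
> 5. Let $S'=\text{Improve}(S,c)$. If $9m(c(S)-c(S'))\le\Delta$, return `Feasible`.
> 6. Set $S=S'$ and go to Line 4.

**Lemma 6.** *Algorithm 1 is a $(6\gamma+9,\ 2\gamma+4)$-ASO.*

*Proof.* The costs $c$ vanish on $E_0$, so Theorem 2 applies. Let $S$ pass the test of Line 4. Since $c(S)\le c(S_0)$, we have $2\ell(S\setminus S_0)\le p(S_0\setminus S)$. Together with $(R_S)$, this gives
$$p(E\setminus S)\le\ell(S)+r\le\Delta+\ell(S\setminus S_0)\le\Delta+\tfrac12p(E\setminus S).$$
Thus $p(E\setminus S)\le2\Delta$, and in particular $c(S_0)-c(S)\le2\Delta$. Each execution of Line 6 lowers $c(S)$ by strictly more than $\Delta/(9m)$, so there are $O(m)$ iterations.

Suppose that the algorithm returns `Feasible` with current solution $S$. Let $w$ be a scenario and let $T$ be optimal for $w$. We have $c(T\setminus S)\le p(E\setminus S)+2\ell(T)\le 2\Delta+2\,\mathrm{opt}_w$. By Theorem 2,
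$$p\big((S\cap S_0)\setminus T\big)\le c(S\setminus T)\le2\gamma(\Delta+\mathrm{opt}_w)+\Delta.$$
Constraint $(R_{S_0})$ says that $\ell^\top x+p(E\setminus S_0)\le\Delta$. Hence (1) gives
$$\begin{aligned}w^\top x&\le\mathrm{opt}_w+\ell^\top x+p(E\setminus S_0)+p(E\setminus S)+p\big((S\cap S_0)\setminus T\big)\\&\le(2\gamma+1)\,\mathrm{opt}_w+(2\gamma+4)\Delta.\end{aligned}$$
The lemma follows from $\Delta\le2\,\mathrm{opt}_w+r$. ∎

Theorem 5 now gives the factors $(24\gamma+36,\ 8\gamma+18)$, which proves Theorem 1.

## 4 A local search for $k$-ECSS

Fix a solution $S\supseteq E_0$ and costs $c$ as in Theorem 2. A *tight cut* is a $k$-cut of $S$. At most $\kappa$ edges of $S\setminus E_0$ leave any tight cut. We call the edges of $E\setminus S$ *links*. A set $B$ of links *frees* $e\in S$ if every tight cut left by $e$ is also left by a link of $B$. Equivalently, $(S\cup B)\setminus\{e\}$ is a solution.

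The simplest move buys links that free one edge, and removes that edge. Two examples show what else is needed.

- Let $k=2$, let $S$ be a doubled path of length $n$, and give one copy cost $0$ and the other copy unit costs. Add a link of cost $\sqrt n$ between the ends of the path. This link is worth buying only if many edges are removed at once.
- Let $k=1$ and let $S$ be a path. A link between its ends frees every edge, but only one of them can be removed.

Our moves therefore remove long sequences of edges that share a single link. When $k$ is odd, we also require these edges to be well separated.

### 4.1 Prerequisites

#### 4.1.1 Odd cuts and thinning

A set $W$ *splits* $U$ if $U\cap W$ and $U\setminus W$ are both nonempty. It *crosses* $U$ if it splits both $U$ and $V\setminus U$.

**Lemma 7.** *Let $F$ be $j$-edge-connected with $j=2h-1$, and let $U$ be a $j$-cut of $F$. If $W$ splits $U$, then at least $h$ edges of $F$ with both endpoints in $U$ leave $W$. Consequently, no two $j$-cuts cross.*

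*Proof.* If there are $t$ such edges, then $2j\le d_F(U\cap W)+d_F(U\setminus W)=j+2t$, so $t\ge h$. A set that crosses $U$ is therefore left by at least $2h>j$ edges. ∎

**Lemma 8 (Thinning).** *Let $F$ be $j$-edge-connected with $j\ge0$, and let $X$ be an edge set disjoint from $F$. Assume that every $j$-cut of $F$ is left by at least three edges of $X$, or that $j$ is odd and every $j$-cut is left by at least two. Then one can find in polynomial time a set $X'\subseteq X$ with $c(X')\ge c(X)/3$ such that $F\cup(X\setminus X')$ is $(j+1)$-edge-connected.*

*Proof.* In the first case, the vector equal to $1$ on $F$ and $1/3$ on $X$ satisfies the cut LP for connectivity $j+1$ in $F\cup X$. Apply Theorem 3 with cost zero on $F$, and let $X'$ be the unused part of $X$.

In the second case, the $j$-cuts avoiding a fixed vertex form a laminar family by Lemma 7. They correspond to the edges of a rooted tree, and the cuts left by an edge of $X$ form a path in this tree. We colour these paths with three colours, in order of nondecreasing depth of their top node.

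A new path consists of at most two downward branches. An earlier path that uses an edge of a branch also uses all the edges of the branch above it. Hence the edges of the branch that lie on exactly one earlier path all lie on the same earlier path. We give the new path a colour different from those of these at most two paths.

Every tree edge then sees two colours. Let $X'$ be the most expensive colour class. ∎

#### 4.1.2 Chains along a link

Fix a link $a$ and an order $(y,y')$ on its endpoints. An *$a$-cut* is a tight cut that contains $y$ but not $y'$. Let $S_a$ be the set of edges of $S\setminus E_0$ that leave some $a$-cut.

Choose $k$ edge-disjoint paths from $y$ to $y'$ in $S$. Let $D$ be the residual digraph: the edges of the paths are directed backwards, and all other edges of $S$ are directed both ways. A set containing $y$ but not $y'$ is an $a$-cut exactly when it has no outgoing arc in $D$.

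Each $e\in S_a$ lies on one of the paths, which traverses it from a vertex $e^-$ to a vertex $e^+$. Let $U_e$ be the set of vertices reachable from $e^-$ in $D$. It contains $y$, and it is contained in every $a$-cut left by $e$. So $U_e$ is itself an $a$-cut left by $e$. We write
$$e\prec f\quad\text{if}\quad e^+\in U_f.$$
This is a strict partial order on $S_a$, and it can be computed in polynomial time.

**Lemma 9.** *The set $S_a$ can be partitioned into at most $\kappa$ chains of $\prec$. If $k\ge2$ and $X$ is a chain, then $S\setminus X$ is $(k-2)$-edge-connected.*

*Proof.* If $Y$ is a nonempty antichain, then $\bigcup_{e\in Y}U_e$ is an $a$-cut left by every edge of $Y$. So $|Y|\le\kappa$, and the first claim follows from Dilworth's theorem.

Let $X$ consist of $e_1\prec\dots\prec e_q$. Set $U_i=U_{e_i}$, $U_0=\varnothing$ and $U_{q+1}=V$. These sets are strictly increasing, and $e_i$ joins $U_i\setminus U_{i-1}$ to $U_{i+1}\setminus U_i$.

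The digraph $D$ has a walk from $y'$ to $y$ through $e_q,\dots,e_1$. This walk enters $U_i$ only through $e_i$, so any $y'$–$y$ path inside it uses all of $X$. Sending one unit along such a path produces a flow of value $k-1$ that avoids $X$. Thus $S\setminus X$ contains $k-1$ edge-disjoint $y$–$y'$ paths. For $1\le i\le q$, each of them uses exactly one of the $k-1$ edges of $S\setminus X$ that leave $U_i$.

Let $W$ be a cut. If it separates $y$ from $y'$, then $d_{S\setminus X}(W)\ge k-1$. Otherwise, we may assume $y,y'\notin W$. Choose $i$ such that $W'=W\cap(U_{i+1}\setminus U_i)$ is nonempty. At most two edges of $X$ touch $W'$, so at least $k-2$ edges $g\in S\setminus X$ leave $W'$. We map each such $g$ to an edge of $S\setminus X$ that leaves $W$.

- If both endpoints of $g$ are in $U_{i+1}\setminus U_i$, take $g$ itself.
- If $g$ has an endpoint in $U_i$, follow its path from $y$ up to and including $g$, and take an edge that enters $W$.
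- If $g$ has an endpoint outside $U_{i+1}$, do the same starting from $y'$.

Within the second case, different edges lie on different paths, and the same holds within the third. An image from the second case touches $U_i$ and lies inside $U_{i+1}$. An image from the third case has an endpoint outside $U_{i+1}$. The map is therefore injective. ∎

Now let $k=2h-1$ be odd. For $e,f\in S_a$, we write $e\ll f$ if there are $a$-cuts $U\subseteq U'$ such that:

- both endpoints of $e$ are in $U$;
- no endpoint of $f$ is in $U'$;
- fewer than $h-1$ edges of $S$ join $U$ to $V\setminus U'$.

By Lemma 7, the $a$-cuts are nested. Hence $\ll$ is transitive, implies $\prec$, and can be computed in polynomial time.

**Lemma 10.** *If $k$ is odd and $e\ll f$, then every cut $W$ left by both $e$ and $f$ satisfies $d_S(W)\ge k+2$.*

*Proof.* Suppose that $d_S(W)\le k+1=2h$. The set $W$ splits both $U$ and $V\setminus U'$. By Lemma 7, the edges of $S$ leaving $W$ are exactly $h$ edges inside $U$ and $h$ edges inside $V\setminus U'$.

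Each of the $k$ edges leaving $U$ thus lies on one side of $W$. After complementing $W$ if necessary, the number $t$ of them inside $W$ is at most $h-1$. The cut $Z=W\setminus U$ has $d_S(Z)=t+h\le k$. So $Z$ is tight and $t=h-1$.

The set $Z$ splits $V\setminus U'$ and is disjoint from $U$. It cannot cross $U'$, so it is disjoint from $U'$. Then these $h-1$ edges join $U$ to $V\setminus U'$, a contradiction. ∎

A nonempty set $X\subseteq S_a$ is *admissible for $a$* if it is a chain of $\prec$ when $k$ is even, or a chain of $\ll$ when $k$ is odd. Either order of the endpoints of $a$ may be used.

**Lemma 11 (Removal).** *Let $X$ be admissible, and let $B$ free every edge of $X$. Then one can find in polynomial time a set $X'\subseteq X$ with $c(X')\ge c(X)/9$ such that $(S\cup B)\setminus X'$ is a solution.*

*Proof.* If $k=1$, then $\ll$ is empty, so $|X|=1$ and we take $X'=X$. Let $k\ge2$ and $H=S\cup B$. Every cut left by an edge of $X$ is left by at least $k+1$ edges of $H$.

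By Lemma 9, $H\setminus X$ is $(k-2)$-edge-connected. Each of its $(k-2)$-cuts is left by an edge of $X$, and hence by at least three. Lemma 8 gives $X_1\subseteq X$ with $c(X_1)\ge c(X)/3$ such that $H\setminus X_1$ is $(k-1)$-edge-connected.

Likewise, each $(k-1)$-cut of $H\setminus X_1$ is left by at least two edges of $X_1$. If $k$ is even, then $k-1$ is odd and Lemma 8 applies. If $k$ is odd, Lemma 10 rules out exactly two edges, so Lemma 8 applies as well. We obtain $X'\subseteq X_1$ with $c(X')\ge c(X_1)/3$. ∎

### 4.2 The improvement algorithm

For $e\in S\setminus E_0$, let $\pi(e)$ be the minimum cost of a set of links that frees $e$. Let $\pi_a(e)$ be the same minimum when the link $a$ is given cost zero. These values are $+\infty$ if no such set exists.

A set $B$ frees $e$ exactly when $S\cup B$ contains $k+1$ edge-disjoint paths between the endpoints of $e$. Both values can therefore be computed by minimum-cost flow, with cost zero on $S$.

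> **Algorithm 2.** Improve$(S,c)$
>
> 1. Take $S$ as a candidate.
> 2. For each $e\in S\setminus E_0$ with $\pi(e)<\infty$, form a candidate by adding a cheapest set that frees $e$ and removing $e$.
> 3. For each link $a$, find a set $X$ admissible for $a$ that maximizes $\sum_{e\in X}\big(c_e/9-\pi_a(e)\big)$. If there is one of finite value, let $B$ consist of $a$ and the sets attaining $\pi_a(e)$ for $e\in X$. Form a candidate by applying Lemma 11 to $X$ and $B$.
> 4. Return the cheapest candidate $S'$.

Line 3 asks for a maximum-weight chain in a partial order, so the algorithm runs in polynomial time. Its gain $g=c(S)-c(S')\ge0$ satisfies
$$c_e\le\pi(e)+g\qquad\text{and}\qquad\frac{c(X)}9\le c_a+\sum_{e\in X}\pi_a(e)+g\tag{2}$$
for every $e\in S\setminus E_0$, every link $a$, and every $X$ admissible for $a$.

### 4.3 Analysis of the algorithm

Fix a solution $T$. Adding $E_0$ to $T$ changes neither side of the inequality in Theorem 2, so we assume $T\supseteq E_0$. Let $J=S\setminus T$ and $A=T\setminus S$. From now on, "link" means an edge of $A$. Since $T$ is a solution, $A$ frees every edge of $J$.

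The next lemma says that each edge of $J$ needs at most one heavily shared link.

**Lemma 12 (Exchange).** *The set $J$ can be partitioned into* single edges *and* groups*, and each $e\in J$ can be given a set $B_e\subseteq A$, so that:*

1. *if $e$ is single, then $B_e$ frees $e$;*
2. *each group $X$ is admissible for a link $a_X\in A$, and $B_e\cup\{a_X\}$ frees $e$ for every $e\in X$;*
3. *each link belongs to at most $14\kappa$ sets $B_e$, and equals $a_X$ for at most $6\kappa$ groups.*

*Proof of Theorem 2.* Sum the inequalities (2) over the at most $m$ single edges and groups. This gives
$$\frac{c(J)}9\le\sum_{e\in J}c(B_e)+\sum_Xc_{a_X}+mg\le20\kappa\cdot c(A)+mg.\qquad∎$$

It remains to prove Lemma 12. The constructions below are used only in the analysis.

#### 4.3.1 The case of even $k$

If there is no tight cut, every edge is single with $B_e=\varnothing$. Otherwise we use the following theorem. A *cactus* is a connected multigraph in which every edge lies on exactly one cycle, where cycles of length two are allowed.

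**Theorem 13 (Dinitz, Karzanov and Lomonosov [6]).** *If $S$ has edge connectivity exactly $k\ge1$, there are a cactus $K$ and a map $\varphi:V\to V(K)$ such that the tight cuts are exactly the sets $\varphi^{-1}(Z)$ with $d_K(Z)=2$.*

**The drawing.** Take an Euler tour of $K$, and mark one point on a circle for each visit to a node, in the order of the tour. A proper nonempty set $Z$ of nodes has $d_K(Z)=2$ exactly when its marked points are consecutive. Let the *polygon* $P_z$ be the convex hull of the points of node $z$; it may be a point or a segment. Any two nodes of a cactus are separated by a 2-cut, so the polygons are pairwise disjoint.

Draw each link $vv'$ with $\varphi(v)\ne\varphi(v')$ as a segment from a corner of $P_{\varphi(v)}$ to a corner of $P_{\varphi(v')}$. The remaining links leave no tight cut, and we ignore them. The *drawing* is the union of the polygons and the segments.

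A *figure* is a path-connected union of at least one polygon and finitely many pieces of segments, which contains every polygon that it meets. A vertex $v$ *lies in* a figure if $P_{\varphi(v)}$ does. A *gap* of a figure is a maximal arc of the circle disjoint from it. We need two facts.

**(F1)** *Let $\Gamma$ be a gap of a figure $R$. A figure disjoint from $R$ has all of its marked points in $\Gamma$, or none. If $\Gamma$ contains a marked point, then it defines a tight cut.*

The first statement holds because two disjoint paths in a disk cannot join interleaved pairs of boundary points. Each polygon is either inside $R$ or disjoint from it, so $\Gamma$ splits no polygon. This gives the second statement.

**(F2)** *If both endpoints of $e\in S$ lie in a figure made of polygons and pieces of links of $B$, then $B$ frees $e$.*

Indeed, a tight cut left by $e$ corresponds to a line that avoids every polygon. The figure has points on both sides of this line, so one of its links meets the line and leaves the cut.

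Both endpoints of any $e\in J$ lie in the same component of the drawing. Otherwise, apply (F1) to the component of one endpoint and the gap containing the other. This gives a tight cut left by $e$ and by no link, which is impossible. We can therefore treat each component $C$ separately.

**Branches.** We grow a closed figure $R\subseteq C$. We start from one polygon, called the *root branch*.

Suppose that some polygon of $C$ is not in $R$, and let $\Gamma$ be the gap of $R$ containing its corners. Since $C$ is connected, some link has exactly one endpoint in $\Gamma$. This link meets $R$. Otherwise, together with the polygons that it meets, it would form a figure contradicting (F1).

Follow this link from its endpoint in $\Gamma$ up to, but not including, its first point in $R$. This half-open segment, together with all the polygons that it meets, is a new *branch*, which we add to $R$. Its *parent* is the branch containing that first point.

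We continue until $R$ contains every polygon of $C$. The branches are pairwise disjoint figures, arranged in a rooted tree. The union of any connected set of branches in this tree is a figure. Each link creates at most two branches, one for each endpoint.

**The exchange.** For $e\in J$, consider the tree path between the two branches in which its endpoints lie. Let $B_e$ consist of the links of all branches on this path except the topmost one.

Fix a branch $b$ other than the root. The union of $b$ and its descendants is a figure, and the union of the other branches is a figure disjoint from it. By (F1), a tight cut separates the two. Every $e$ for which $b$ contributes to $B_e$ leaves this cut, so there are at most $\kappa$ such edges. Each link therefore belongs to at most $2\kappa$ sets $B_e$.

If $B_e$ frees $e$, we make $e$ single. Otherwise, by (F2), the topmost branch is not the root, and its link $a$ is such that $B_e\cup\{a\}$ frees $e$. Then $e\in S_a$, and we assign $e$ to $a$. By Lemma 9, the edges assigned to $a$ form at most $\kappa$ admissible groups. This proves Lemma 12 for even $k$. ∎

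#### 4.3.2 The case of odd $k$

Let $k=2h-1$. The tight cuts now have a simpler structure, but groups must be chains of $\ll$. We will show that if edges of $J$ are too close to form a group, then $T$ contains enough extra links to free almost all of them individually.

Fix a vertex, and let $\mathcal L$ be the family of tight cuts that avoid it. By Lemma 7, $\mathcal L$ is laminar.

**Tracks.** An *end* is a pair $(a,y)$, where $y$ is an endpoint of the link $a$. It *exits* $U\in\mathcal L$ if $y\in U$ and $a$ leaves $U$. Order the ends by decreasing size of the largest set that they exit, breaking ties in a fixed way. The *leader* of $U$ is the first end that exits $U$, if there is one. By laminarity:

**(L)** *If some end exits both $U$ and $U'\supseteq U$, then the leader of $U$ exits $U'$.*

Consequently, if $(a,y)$ leads $U'$, it also leads every $U\in\mathcal L$ with $y\in U\subseteq U'$. The sets led by $(a,y)$ thus form an initial part of the chain of sets containing $y$. If this part is nonempty, we call it a *track* of $a$, and we call its largest set its *top*. Every set of $\mathcal L$ left by an edge of $J$ lies on exactly one track.

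For $e\in J$, we first put in $B_e$ the link of every track whose top is left by $e$. Each link is used at most $2\kappa$ times in this way.

Call $e$ a *client* of a track if $e$ leaves some set of the track but not its top. The smallest set containing both endpoints of $e$ then lies on that track, so $e$ is a client of at most one track. An edge that is not a client is freed by $B_e$, and we make it single. For a client, the links of $B_e$ already take care of all the sets outside its track.

**Local links.** A link $b$ is *local* to a track if the track contains one of the following sets:

- the smallest set of $\mathcal L$ containing both endpoints of $b$;
- for some end $(b,z)$, the smallest set of $\mathcal L$ that contains $z$ and is not led by $(b,z)$.

Each link is local to at most three tracks. Fix a track $U_1\subset\dots\subset U_t$ with leader $(a,y)$. All of its sets are $a$-cuts. The *position* of a vertex is the least $i$ such that it lies in $U_i$, or $t+1$ if there is none.

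**Claim.** *Let $1\le i<j\le t$. If some link leaves $U_j\setminus U_i$, then some local link does.*

*Proof.* Let $b$ leave this set, and let $z\in U_j\setminus U_i$ be its endpoint, at position $s$. If the other endpoint is in $U_i$, then $U_s$ is the smallest set containing both, so $b$ is local.

Otherwise $(b,z)$ exits $U_j$. If $U_s$ is the smallest set containing $z$, then $b$ is local, because $U_s$ is led by $(a,y)$ and $y\in U_1$. In the remaining case, $z$ lies in a child $C\subseteq U_s\setminus U_{s-1}$ of $U_s$ in $\mathcal L$. By (L), the leader of $C$ exits $U_j$, so its link leaves $U_j\setminus U_i$. This end leads $C$ but not $U_s$, so its link is local. ∎

A client $e$ with endpoints at positions $i<j$ leaves exactly the sets of the track with index in $I_e=\{i,\dots,j-1\}$. Each index lies in at most $\kappa$ of these intervals. We can therefore split the clients into $\kappa$ *classes*, each consisting of clients with pairwise disjoint intervals. We treat each class in three steps.

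**Step 1: links ending inside an interval.** For a client $e$ with positions $i<j$, add to $B_e$ every local link with an endpoint at a position strictly between $i$ and $j$. Each local link is added at most twice in the class.

If $B_e$ now frees $e$, we make $e$ single. Otherwise we call $e$ *open*, and we choose $s\in I_e$ such that no link of $B_e$ leaves $W_e:=U_s$. Any local link that leaves $W_e$ must have one endpoint at position at most $i$ and the other at position at least $j$. Adding one such link to $B_e$ would therefore free $e$.

**Step 2: matching close clients.** Order the open clients of the class along the track. Call $e<f$ *close* if at least $h-1$ edges of $S$ join $W_e$ to $V\setminus W_f$. In this case,
$$d_S(W_f\setminus W_e)\le2k-2(h-1)=k+1.$$
Both $e$ and $f$ leave $W_f\setminus W_e$, and neither is in $T$. So some link leaves this set, and by the Claim some local link does. That link has an endpoint in $W_f\setminus W_e$, and it leaves $W_e$ or $W_f$.

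Partition the open clients greedily into *blocks*. A block consists of the first remaining client and all later clients close to it. The sets $W_e$ are nested, so each block is consecutive and its clients are pairwise close. The first clients of two consecutive blocks are not close.

Consider a block with first client $e'$ and last client $e''$. Form a bipartite graph between its clients and the ends $(b,z)$ of local links with $z\in W_{e''}\setminus W_{e'}$. Join $e$ to $(b,z)$ if $b$ leaves $W_e$.

Let $Y$ be a set of clients in the block. Its consecutive members $e<f$ define $|Y|-1$ disjoint sets $W_f\setminus W_e$, and each of these supplies an end adjacent to $Y$. So $Y$ has at least $|Y|-1$ neighbours. By the deficiency version of Hall's theorem, some matching covers all but at most one client of the block.

For each matched client $e$, add the matched link to $B_e$ and make $e$ single. Different blocks use different ends, so each local link is added at most twice more in the class.

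**Step 3: grouping the remaining clients.** At most one client remains in each block. Let $e$ remain in block $s$, and let $f$ remain in a block of index at least $s+3$. Let $g$ and $g'$ be the first clients of blocks $s+1$ and $s+2$.

Both endpoints of $e$ lie in $W_g$, and no endpoint of $f$ lies in $W_{g'}$. Since $g$ and $g'$ are not close, $e\ll f$. Sorting the remaining clients by their block index modulo $3$ thus gives at most three groups admissible for $a$. Each of their edges $e$ is freed by $B_e\cup\{a\}$.

**Counting.** A link is local to at most three tracks. Each track has $\kappa$ classes, and each class uses the link at most four times in Steps 1 and 2. So a link belongs to at most $2\kappa+12\kappa=14\kappa$ sets $B_e$. A link has at most two tracks of its own, each giving at most $3\kappa$ groups. This proves Lemma 12 for odd $k$. ∎

## 5 Applications to augmentation and difference approximation

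In Weighted Connectivity Augmentation, we are given a $(k-1)$-edge-connected graph and a set of additional edges with costs. We must buy additional edges to make the graph $k$-edge-connected. Weighted Tree Augmentation is the case where the given graph is a tree.

**Corollary 14.** *Weighted Connectivity Augmentation admits a $(4356,1458)$-robust approximation for every $k$. The 2-ECSS problem admits an $(8676,2898)$-robust approximation.*

*Proof.* For augmentation, give the existing edges the interval $[0,0]$. Adding them to a solution changes its cost in no scenario, so $\mathrm{opt}_w$ and $\mathrm{MR}$ are preserved. Apply Theorem 1 with $\kappa=1$. For 2-ECSS, we have $\kappa\le2$. ∎

**Corollary 15.** *For nonnegative integer costs $c$, one can compute, in time polynomial in the input size and $c(E)$, a solution $S$ of $k$-ECSS such that $c(S\setminus T)\le180k\cdot c(T\setminus S)$ for every solution $T$.*

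*Proof.* Start from $S=E$, and apply Improve until the cost stops decreasing. This takes at most $c(E)+1$ calls, and Theorem 2 gives the inequality. ∎

In the terminology of [14], this is a $180k$-certified algorithm.

## 6 Conclusion

For every fixed $k$, the $k$-ECSS problem has a constant-factor robust approximation, and the constants do not depend on $k$ when the connectivity only has to grow by one. The moves that achieve this may exchange arbitrarily many edges. They can still be found efficiently, because the removed edges need to share only one link, and the minimum cuts separating its endpoints put them in order.

Two questions remain open. The first is whether the factor $\kappa$ can be removed. Our analysis loses it by charging one link for all the edges in a tight cut, although $T$ contains at least as many links leaving that cut. The second is whether the result extends to general survivable network design. There, the tight cuts no longer form a single cactus, so the exchange lemma would need a different proof.
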